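# Extracting independent copies for learning from non-i.i.d. quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning from quantum systems of dimension $d$ whose joint state is arbitrary. We ask how many systems are needed to extract $k$ copies which, given a classical record, are nearly independent and nearly in the same state as an untouched test system. For small constant error, we show that the answer is $d\min\{k,d\}$ up to a factor $O(\sqrt{\log d})$. As a result, every learner that uses $k$ i.i.d. copies, with arbitrary entangled measurements, can be run on arbitrary inputs using $O(kd\sqrt{\log d})$ systems. The previous bound was $O(k^3d^2\log d)$. No method can avoid the factor $d$, which answers a question of Fawzi, Kueng, Markham and Oufkir.

## 1 Introduction

Most of quantum learning theory assumes that the learner receives independent copies of one state. This includes tomography (O'Donnell and Wright, 2016; Haah et al., 2017), certification (Bădescu et al., 2019) and shadow tomography (Aaronson, 2018). A source that drifts, has memory or is controlled by an adversary violates the assumption. It has been removed for particular tasks (Christandl and Renner, 2012; Zhu and Hayashi, 2019), and it is natural to ask what its removal costs in general.

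We work in the model of Fawzi et al. (2024). A source emits systems of dimension $d$ in an arbitrary joint state. One system, chosen at random, is kept as a test, and the learner measures the others. Its prediction must be accurate for the state of the test system conditioned on the learner's output. Fawzi et al. showed that, at constant accuracy, a learner using $k$ i.i.d. copies can be transferred to this model with $\tilde O(k^2\log d)$ systems if it makes non-adaptive single-copy measurements. For general learners their bound is $O(k^3d^2\log d)$. They asked whether general learners can also be transferred efficiently, or whether there is an information-theoretic limit.

Their general reduction measures some of the systems in order to make $k$ others conditionally independent. We call any procedure with this effect an *extractor*. We show that $O(d\min\{k\sqrt{\log d},d\})$ systems suffice for extraction and that $\Omega(d\min\{k,d\})$ are necessary, for all $k$ and $d$. This lowers the cost of transferring a general learner from cubic in $k$ and quadratic in $d$ to essentially linear in each. We also show that learners designed for one specific task can need $\Omega(d\min\{\sqrt k,d\})$ systems. So the limit exists, and the exponent of $d$ is exactly one. For such task-specific learners we do not determine the exponent of $k$, which lies between $1/2$ and $1$.

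Quantum de Finetti theorems approximate a marginal of a symmetric state by a mixture of i.i.d. states (see, e.g., Christandl et al., 2007; Brandão and Harrow, 2013; Li and Smith, 2015; Jeronimo et al., 2026; Ye et al., 2026). Such an approximation does not solve our problem, since the components of the mixture may be far from the conditional state of the test system. Indeed, our lower bounds use exact mixtures of i.i.d. states. Other non-i.i.d. models are studied by De Palma et al. (2025) and Hiroka et al. (2026).

## 2 Problem Setting

There are $N=n+1$ systems of dimension $d\ge2$: a test system $A_0$ and training systems $A_1,\dots,A_n$, with $n\ge1$. They are shuffled by a hidden uniformly random permutation, so we may assume that their joint state $\rho$ is permutation invariant. We call any such state an *input*.

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Hilbert–Schmidt and operator norms. The von Neumann entropy is $S$ and the relative entropy is $D$, both in nats. An operator $P$ acting on $A_j$ is written $P^{(j)}$, and $F$ is the swap of two systems.

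A *task* is given by a loss $\ell(p,\sigma)$ for making the prediction $p$ about the state $\sigma$. We use the robustness assumption of Fawzi et al. (2024) in the following form.

**Assumption 1.** For all $p,\sigma,\sigma'$, we have $|\ell(p,\sigma)-\ell(p,\sigma')|\le\|\sigma-\sigma'\|_1$.

**Definition 1 (Base learner).** A $(k,\varepsilon,\delta_0)$-base learner is a measurement on $k$ systems whose outcome $p$ on $\sigma^{\otimes k}$ satisfies $\mathbb P\{\ell(p,\sigma)>\varepsilon\}\le\delta_0$ for every state $\sigma$.

**Definition 2 (Non-i.i.d. learner).** An $(n,\varepsilon,\delta)$-learner is a measurement on $A_1,\dots,A_n$ that outputs a prediction $p$ and a classical record $c$, such that for every input
$$\mathbb P\{\ell(p,\rho^{A_0}_{c,p})>\varepsilon\}\le\delta .$$
Here $\rho^{A_0}_{c,p}$ is the state of $A_0$ conditioned on $(c,p)$.

Next we define the object whose cost we determine.

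**Definition 3 (Extractor).** An $(n,k,\delta)$-extractor is a quantum instrument on $A_1,\dots,A_n$ that outputs a classical record $c$ and systems $B_1,\dots,B_k$ of dimension $d$. For every input there must be states $\varphi_c$ with
$$\mathbb E_c\big\|\rho_c^{A_0B_1\cdots B_k}-\varphi_c^{\otimes(k+1)}\big\|_1\le\delta .$$

An extractor knows neither the input nor the task, and it never acts on $A_0$. The states $\varphi_c$ may depend on the input.

**The reduction of Fawzi et al.** Their extractor applies a fixed informationally complete measurement to a random number of training systems, one at a time, and outputs $k$ of the remaining ones. For comparison, we state the resulting guarantee in our notation.

**Theorem 1** (Fawzi et al., 2024, Theorem 2.1). *If $k<N/2$ and a task has a $(k,\varepsilon,\delta_0)$-base learner, then it has an $(n,2\varepsilon,\delta)$-learner with $\delta=\delta_0+O\big(\sqrt{k^3d^2\log d/(N\varepsilon^2)}\big)$.*

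## 3 Meta-algorithm for learning from non-i.i.d. states

Fix Hermitian $d\times d$ matrices $P_1,\dots,P_{d^2}$ with $\operatorname{tr}(P_aP_b)=\mathbb 1\{a=b\}$. Every such basis satisfies
$$\|P_a\|\le1,\qquad \sum_aP_a\otimes P_a=F,\qquad\sum_aP_a^2=dI. \tag{1}$$
Let $\mathcal N(Y)=(1-\nu)Y+\nu\operatorname{tr}(Y)I/d$ be the depolarizing channel.

> **Input:** systems $A_1,\dots,A_n$, a base learner using $k$ copies, an error $\delta\in(0,1]$, and a number of steps $T$.
>
> Set $\nu=\delta/6$, $\tau=\delta^2/144$, $\theta=\sqrt{\tau d/T}$ and $J_a=\sum_{j=1}^nP_a^{(j)}$.
>
> **Extraction phase:**
> 1. Draw $t$ uniformly from $\{0,\dots,T-1\}$.
> 2. Repeat $t$ times: draw $a$ uniformly from $\{1,\dots,d^2\}$, and measure the training systems with the Kraus operators
> $$K_{a,y}=\tfrac1{\sqrt2}\big(\cos\theta J_a+y\sin\theta J_a\big),\qquad y=\pm1.$$
> 3. Let $c$ consist of $t$ and all the pairs $(a,y)$. For $j\le k$, apply $\mathcal N$ to $A_j$ and call the result $B_j$.
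>
> **Prediction phase:**
>
> 4. Run the base learner on $B_1,\dots,B_k$. Output its prediction $p$ and the record $c$.

*Figure 1: Learning by weak collective measurements (WCM).*

Each step of WCM measures the sum of one observable over all training systems, very weakly. The parameter $\tau$ is the total strength of the measurements. Increasing $T$ divides this strength into smaller steps and uses no additional systems. The base learner is called once, as a black box.

Our main result determines the cost of extraction.

**Theorem 2.** *Let $k\ge1$, $\delta\in(0,1]$ and $L=\ln(24d^6/\delta)$.*

1. *If $k\le d$ and*
$$n\ \ge\ k+\frac{125\,kd\sqrt L}{\delta^{5/2}},$$
*then the extraction phase of WCM is an $(n,k,\delta)$-extractor for all $T\ge T_0(n,d,\delta)$.*
2. *If $n\ge4d^2/\delta^2$, then an $(n,k,\delta)$-extractor exists for every $k$.*
3. *If $\delta\le1/20$, then every $(n,k,\delta)$-extractor has $n=\Omega(d\min\{k,d\})$.*

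For learning we obtain the following bounds. In both theorems the implied constants are absolute.

**Theorem 3.**

1. *Let $\eta,\delta\in(0,1]$. Every task with a $(k,\varepsilon,\delta_0)$-base learner has an $(n,\varepsilon+\eta,\delta_0+\delta)$-learner with*
$$n=O\left(\min\left\{\frac{kd\sqrt{\log(d/\eta\delta)}}{(\eta\delta)^{5/2}},\ \frac{d^2}{(\eta\delta)^2}\right\}\right).$$
2. *For all $k$ and $d$ above an absolute constant, there is a task with a $(k,\frac1{16},\frac1{100})$-base learner for which every $(n,\frac14,\frac13)$-learner has $n=\Omega(d\min\{\sqrt k,d\})$.*

**Reasons for the design of the algorithm**

- *Stopping at a random time.* While the systems are correlated, measuring some of them lowers the conditional entropy of the others. This cannot continue for long, so the correlations are small at a random time. Brandão and Harrow (2013), Li and Smith (2015) and Fawzi et al. (2024) use this argument. Its classical version with weak linear observations is stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022).
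- *Measuring sums.* All $n$ systems contribute to the signal of $J_a$, so the entropy falls at a rate proportional to $n^2$. This is the source of the improvement. Weak collective measurements in random directions were used by Shojaee et al. (2018) to estimate a pure qubit state from i.i.d. copies.
- *Outputting measured systems.* A collective measurement disturbs the systems, and it is the disturbed systems that we can show to be independent. This creates two difficulties: the disturbance produces entropy, and it breaks the symmetry between training and test systems. Lemmas 3 and 6 address them.

## 4 Analysis and Proofs of Theorems 2 and 3

We first study the *ideal process*, in which $J_a$ is the sum over all $N$ systems, including $A_0$. Its Kraus operators commute with permutations, so all its conditional states are permutation invariant. We bound the correlations in such a state by certain covariances, and show that one step lowers the entropy in proportion to these covariances. Summing over the steps bounds the correlations at the stopping time. Then we compare the ideal process with the real one. Finally, we treat large $k$, prove the lower bounds, and combine the results.

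In Sections 4.1–4.3 we assume $1\le m\le k\le\min\{d,n\}$.

### 4.1 Bounding the correlations by covariances

For a positive definite matrix $\alpha$ with eigenvalues $\lambda_j$, the Bogoliubov–Kubo–Mori norm of a matrix $X$ is given by
$$\|X\|_\alpha^2=\int_0^\infty\operatorname{tr}\big[X^\dagger(\alpha+s)^{-1}X(\alpha+s)^{-1}\big]\,ds=\sum_{j,l}|X_{jl}|^2\,\frac{\ln\lambda_j-\ln\lambda_l}{\lambda_j-\lambda_l}.$$
The entries are taken in an eigenbasis of $\alpha$, and the quotient is $1/\lambda_j$ when $\lambda_j=\lambda_l$. This is a Hilbert space norm, and $\|X^\dagger\|_\alpha=\|X\|_\alpha$. We need three standard properties (for the last two, see Gao and Rouzé, 2022). A proof is included in Appendix I.

**Lemma 1.** *Let $\alpha,\omega\ge uI$ be states, with $u>0$.*

1. *$S(\omega)=S(\alpha)-\operatorname{tr}[(\omega-\alpha)\ln\alpha]-\frac12\|\omega-\alpha\|_\alpha^2+O(\|\omega-\alpha\|_1^3)$, where the constant depends only on $u$ and the dimension.*
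2. *$D(\omega\|\alpha)\le\|\omega-\alpha\|_\alpha^2$.*
3. *If $\alpha\ge b\beta$ with $b>0$ and $\beta$ positive definite, then $\|X\|_\alpha^2\le\|X\|_\beta^2/b$.*

For a permutation-invariant state $\rho$ on $N$ systems, let $\rho_m$ be its marginal on $m$ systems, and put
$$\alpha_m=\mathcal N^{\otimes m}(\rho_m),\qquad \mathcal I_m(\rho)=D(\alpha_{m+1}\|\alpha_m\otimes\alpha_1).$$
Note that $\alpha_m\ge(\nu/d)^mI$. For fixed $m$, define the *covariances* $C_a$ by
$$(\mathcal N^{\otimes m}\otimes\mathrm{id})(\rho_{m+1}-\rho_m\otimes\rho_1)=\sum_aC_a\otimes P_a. \tag{2}$$

**Lemma 2.** $\ \mathcal I_m(\rho)\le\frac d\nu\sum_a\|C_a\|_{\alpha_m}^2$.

*Proof.* The partial trace of (2) over the last system is zero. Applying $\mathcal N$ to that system therefore gives
$$\alpha_{m+1}-\alpha_m\otimes\alpha_1=(1-\nu)\sum_aC_a\otimes P_a .$$
Also $\alpha_m\otimes\alpha_1\ge(\nu/d)\,\alpha_m\otimes I$. By Lemma 1 and the orthonormality of the $P_a$,
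$$\mathcal I_m(\rho)\le\frac d\nu\Big\|\sum_aC_a\otimes P_a\Big\|^2_{\alpha_m\otimes I}=\frac d\nu\sum_a\|C_a\|^2_{\alpha_m}.\qquad\square$$

### 4.2 Bounding the entropy change in a single step

Let
$$Q_a=P_a-\operatorname{tr}(P_a\rho_1)I,\qquad R_a=\sum_{j=1}^mQ_a^{(j)},\qquad X_a=\mathcal N^{\otimes m}(\rho_mR_a).$$
The matrices $X_a$ describe the direct effect of a measurement on $A_1,\dots,A_m$. It is important that the following bound is linear in $m$.

**Lemma 3.** $\ \sum_a\|X_a\|_{\alpha_m}^2\le2mdL+2$.

*Proof.* Fix $a$ and drop it from the notation. Write $\alpha=\alpha_m$, $\beta=\mathcal N^{\otimes m}(R\rho_mR)$ and $K=4m^2d^2/\nu$.

We first show that $\beta\le K\alpha$. The map $\Phi(Y)=\mathcal N(QYQ)$ has a positive semidefinite Choi matrix of trace $\operatorname{tr}Q^2\le4d$. The Choi matrix of $\mathcal N$ is at least $(\nu/d)I$. Hence $(4d^2/\nu)\mathcal N-\Phi$ is completely positive, and for each $j\le m$,
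$$\mathcal N^{\otimes m}(Q^{(j)}\rho_mQ^{(j)})\le(4d^2/\nu)\,\alpha .$$
By Cauchy–Schwarz, $R\rho_mR\le m\sum_jQ^{(j)}\rho_mQ^{(j)}$, and so $\beta\le K\alpha$.

Next, apply $\mathcal N^{\otimes m}$ to each block of the positive semidefinite matrix
$$\begin{pmatrix}\rho_m&\rho_mR\\R\rho_m&R\rho_mR\end{pmatrix}.$$
Taking a Schur complement gives $X^\dagger\alpha^{-1}X\le\beta\le K\alpha$. Thus $\|\alpha^{-1/2}X\alpha^{-1/2}\|^2\le K$, which also gives $X\alpha^{-1}X^\dagger\le K\alpha$. Taking traces in an eigenbasis of $\alpha$,
$$\sum_{j,l}\frac{|X_{jl}|^2}{\lambda_j}\le\operatorname{tr}\beta\le K,\qquad\sum_{j,l}\frac{|X_{jl}|^2}{\lambda_l}\le K. \tag{3}$$

For all $u>0$, the inequality $\ln x\le x-1$ implies
$$\frac{u\ln u}{u-1}\le1+\ln(1+u)\le L+(1+u)e^{-L}.$$
With $u=\lambda_j/\lambda_l$, this reads
$$\frac{\ln\lambda_j-\ln\lambda_l}{\lambda_j-\lambda_l}\le\frac L{\lambda_j}+e^{-L}\Big(\frac1{\lambda_j}+\frac1{\lambda_l}\Big).$$
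Since $e^L=4d^6/\nu\ge Kd^2$, the bounds (3) yield
$$\|X_a\|_\alpha^2\le L\operatorname{tr}(\rho_mR_a^2)+2/d^2 .$$

Finally, $\operatorname{tr}(\rho_mR_a^2)$ is the variance of $\sum_{j\le m}P_a^{(j)}$, so it is at most the second moment. By (1),
$$\sum_a\Big(\sum_{j\le m}P_a^{(j)}\Big)^2=mdI+\sum_{j\ne l}F_{jl}\le m(d+m)I\le2mdI .$$
Summing over $a$ proves the lemma. $\square$

**Lemma 4.** *There are $\mu,\theta_0>0$, depending only on $N,d,\nu$, such that the following holds for $\theta\le\theta_0$. One step of the ideal process, applied to any permutation-invariant $\rho$, changes $S(\alpha_m)$ in expectation by at most*
$$\frac{\theta^2}{d^2}\Big(4mdL+4-(N-m)^2\,\frac\nu d\,\mathcal I_m(\rho)\Big)+\mu\theta^3 .$$

*Proof.* Fix $a$. Write $J=J_a$, $J'=\sum_{j=1}^mP_a^{(j)}$ and $\alpha=\alpha_m$. Let $\Lambda$ be the channel that keeps $A_1,\dots,A_m$ and applies $\mathcal N$ to each of them. We have $\|J\|\le N$, and $\Lambda$ maps every state to a state that is at least $(\nu/d)^mI$. Hence all remainders below are uniform in $\rho$.

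Expanding the Kraus operators gives
$$K_{a,y}\rho K_{a,y}=\tfrac12\Big(\rho+y\theta(J\rho+\rho J)-\tfrac{\theta^2}2[J,[J,\rho]]\Big)+O(\theta^3).$$
Since $\mathcal N([P,Y])=[P,\mathcal N(Y)]$ for all $P$ and $Y$, we have $\Lambda([J,Y])=[J',\Lambda(Y)]$. Let $q_y=\frac12+O(\theta)$ be the probability of the outcome $y$, and let $\omega_y$ be the image under $\Lambda$ of the conditional state. Then
$$\omega_y-\alpha=y\theta H+O(\theta^2),\qquad\sum_yq_y(\omega_y-\alpha)=-\tfrac{\theta^2}2[J',[J',\alpha]]+O(\theta^3),$$
where $H=\Lambda\big(J\rho+\rho J-2\operatorname{tr}(J\rho)\rho\big)$. In an eigenbasis of $\alpha$,
$$\operatorname{tr}\big([J',[J',\alpha]]\ln\alpha\big)=\sum_{j,l}|J'_{jl}|^2(\lambda_j-\lambda_l)(\ln\lambda_j-\ln\lambda_l)=\|[J',\alpha]\|_\alpha^2 .$$
The first part of Lemma 1 now gives
$$\sum_yq_yS(\omega_y)-S(\alpha)=\tfrac{\theta^2}2\big(\|[J',\alpha]\|_\alpha^2-\|H\|_\alpha^2\big)+O(\theta^3). \tag{4}$$

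To compute $H$, write $J-\operatorname{tr}(J\rho)I=\sum_{j=0}^nQ_a^{(j)}$. By permutation invariance and (2), each of the $N-m$ systems discarded by $\Lambda$ contributes $2C_a$. The other $m$ systems together contribute $X_a+X_a^\dagger$. Thus
$$H=2(N-m)C_a+X_a+X_a^\dagger,\qquad[J',\alpha]=X_a^\dagger-X_a .$$
It follows that
$$\|H\|_\alpha^2\ge2(N-m)^2\|C_a\|_\alpha^2-\|X_a+X_a^\dagger\|_\alpha^2 .$$
By the parallelogram law, (4) is therefore at most
$$\theta^2\big(2\|X_a\|_\alpha^2-(N-m)^2\|C_a\|_\alpha^2\big)+O(\theta^3).$$
Average over the $d^2$ values of $a$, and apply Lemmas 2 and 3. $\square$

### 4.3 Bounding the correlations at the stopping time

Choose $T_0$ so that $T\ge T_0$ implies $\theta\le\theta_0$ and $\mu d^2\theta\le1$. Let $\alpha_m(c)$ denote $\alpha_m$ for the conditional state of the ideal process at the end of Step 2.

**Lemma 5.** *For $T\ge T_0$, the ideal process satisfies*
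$$\mathbb E_c\,D\big(\alpha_{k+1}(c)\,\big\|\,\alpha_1(c)^{\otimes(k+1)}\big)\le\frac{k^2d^2L}{\nu\tau(N-k)^2}.$$

*Proof.* Let $\bar{\mathcal I}_m$ be the expectation of $\mathcal I_m$ after $t$ steps, with $t$ uniform in $\{0,\dots,T-1\}$. Sum Lemma 4 over $T$ steps. The entropy stays in $[0,m\ln d]$, and $T\theta^2/d^2=\tau/d$, so
$$-m\ln d\le\frac\tau d\Big(4mdL+5-(N-m)^2\,\frac\nu d\,\bar{\mathcal I}_m\Big).$$
Since $\ln d\le L/6$ and $\tau\le1/144$,
$$(N-m)^2\,\frac\nu d\,\bar{\mathcal I}_m\le\frac{md\ln d}\tau+4mdL+5\le\frac{mdL}\tau .$$
By the chain rule, $D(\alpha_{k+1}\|\alpha_1^{\otimes(k+1)})=\sum_{m=1}^k\mathcal I_m$. The claim follows because $\sum_{m\le k}m\le k^2$. $\square$

### 4.4 Comparing the ideal process with the real one

**Lemma 6.** *Let $\Gamma$ and $\tilde\Gamma$ be the joint states of the record $c$ and all $N$ systems at the end of Step 2, in the real and the ideal process respectively. Then $\|\Gamma-\tilde\Gamma\|_1\le2\sqrt\tau$.*

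*Proof.* It suffices to prove the bound for each fixed $t\le T$. One step can be carried out by applying the isometry $\frac1d\sum_{a,y}|a,y\rangle\otimes K_{a,y}$ and measuring the new register. These measurements can be postponed to the end.

The vectors $|f_z\rangle=\frac12\sum_y(1-\mathrm izy)|y\rangle$, for $z=\pm1$, are orthonormal, and
$$\sum_y|y\rangle\otimes K_{a,y}=\frac1{\sqrt2}\sum_z|f_z\rangle\otimes e^{\mathrm iz\theta J_a}.$$
The operator $e^{\mathrm iz\theta J_a}$ applies $e^{\mathrm iz\theta P_a}$ to every measured system.

For a sequence $w$ of $t$ pairs $(a,z)$, let $U_w$ be the time-ordered product of the matrices $e^{\mathrm iz\theta P_a}$. Let $|w\rangle$ be the tensor product of the vectors $|a\rangle|f_z\rangle$. The isometries for $t$ real steps and $t$ ideal steps are
$$W=(2d^2)^{-t/2}\sum_w|w\rangle\otimes I\otimes U_w^{\otimes n},\qquad\tilde W=(2d^2)^{-t/2}\sum_w|w\rangle\otimes U_w\otimes U_w^{\otimes n},$$
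where the middle factor acts on $A_0$. The $|w\rangle$ are orthonormal, so the action on the training systems cancels:
$$W^\dagger\tilde W=\Big(\frac1{d^2}\sum_a\cos\theta P_a\Big)^t\otimes I .$$
By (1) and $\cos x\ge1-x^2/2$, this Hermitian operator is at least $(1-\theta^2/(2d))^t\ge1-\tau/2$. Therefore $\|W-\tilde W\|^2\le\tau$, and
$$\|W\rho W^\dagger-\tilde W\rho\tilde W^\dagger\|_1\le2\sqrt\tau .$$
Measuring the record cannot increase this distance. $\square$

### 4.5 Extracting more than $d$ copies

For large $k$ it is cheaper to estimate the state and prepare fresh copies.

**Lemma 7.** *There is a measurement on $A_1,\dots,A_n$, whose outcome is a state $\hat\sigma$, such that $\mathbb E\|\rho^{A_0}_{\hat\sigma}-\hat\sigma\|_1\le2d/\sqrt n$ for every input.*

The proof is in Appendix II and combines known tools. We apply the pure-state measurement of Hayashi (1998) to a symmetric purification, as in Christandl et al. (2007) and Chiribella (2011). We then remove the need for the purifying systems, in the manner of Tang et al. (2025) and Pelecanos et al. (2025).

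### 4.6 Bounding the number of systems from below

Let $\lambda_1(\sigma)\ge\lambda_2(\sigma)\ge\cdots$ be the eigenvalues of $\sigma$, and let $s_r(\sigma)=\sum_{j\le r}\lambda_j(\sigma)$. This is the maximum of $\operatorname{tr}(\Pi\sigma)$ over projectors $\Pi$ of rank $r$, so $|s_r(\sigma)-s_r(\sigma')|\le\frac12\|\sigma-\sigma'\|_1$.

We use two published results, in which $\kappa_1$ and $\kappa_2$ are absolute constants.

- **Certification** (Bădescu et al., 2019). For every state $\varphi$, every $u\in(0,1]$ and every $k\ge\kappa_1/u^2$, there is an operator $0\le Z\le I$ with $\operatorname{tr}(Z\varphi^{\otimes k})\ge2/3$, and with $\operatorname{tr}(Z\xi^{\otimes k})\le1/3$ for all states $\xi$ satisfying $\|\xi-\varphi\|_2\ge u$.
- **Spectrum estimation** (O'Donnell and Wright, 2016). There is a measurement on $k$ copies whose outcome $\hat\lambda$ on $\sigma^{\otimes k}$ satisfies $\mathbb E\sum_{j\le r}|\hat\lambda_j-\lambda_j(\sigma)|\le\kappa_2r/\sqrt k$ for all $\sigma$ and $r\le d$.

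Let $\psi$ be a Haar-random pure state on $\mathbb C^d\otimes\mathbb C^r$, and let $\sigma$ be its marginal on $\mathbb C^d$. Then $\sigma$ has rank at most $r$. Our hard input is $\rho^{[r]}=\mathbb E\,\sigma^{\otimes N}$.

**Lemma 8.** *Let $r\le d/8$ and $n\le rd/8$. On the input $\rho^{[r]}$, after any measurement of the training systems, the conditional state $\bar\sigma$ of $A_0$ satisfies $s_r(\bar\sigma)\le1/4$ almost surely.*

*Proof.* Let $\Pi_n$ and $\Pi_N$ project onto the symmetric subspaces of the $n$ purified training systems and of all $N$ purified systems. Then
$$\mathbb E\,\psi^{\otimes N}\ \propto\ \Pi_N=\tfrac1N\,\Pi_n(I+nF_{01})\Pi_n .$$
For a measurement operator $M\ge0$ on $A_1,\dots,A_n$, put $M'=\Pi_n(M\otimes I)\Pi_n\ge0$. The conditional state of the purified test system is proportional to $\operatorname{tr}(M')I+n\operatorname{tr}_{2,\dots,n}M'$. Tracing out $\mathbb C^r$ gives
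$$\bar\sigma=\frac{rI+n\omega}{rd+n}$$
for some state $\omega$. Hence $s_r(\bar\sigma)\le(r^2+n)/(rd)\le1/4$. $\square$

**Lemma 9.** *Let $r\le d/8$, and suppose that $k\ge4\kappa_1r$ or $r=1$. If $\delta\le1/20$, then every $(n,k,\delta)$-extractor has $n>rd/8$.*

*Proof.* Suppose that $n\le rd/8$. Draw $\sigma$ as above and run the extractor on $\sigma^{\otimes N}$. We apply Definition 3 in two ways.

- Given $\sigma$, it provides states $\varphi_{c,\sigma}$, with trace norm errors $\Delta_{c,\sigma}$.
- Averaged over $\sigma$, the input is $\rho^{[r]}$, and it provides states $\varphi_c$, with errors $\Delta_c$.

Both errors have expectation at most $\delta$. Taking marginals on $A_0$ and using Lemma 8,
$$\|\varphi_{c,\sigma}-\sigma\|_1\le\Delta_{c,\sigma},\qquad s_r(\varphi_c)\le\tfrac14+\tfrac12\Delta_c. \tag{5}$$

**Case 1:** $k\ge4\kappa_1r$. By Markov's inequality, $\Delta_c+\Delta_{c,\sigma}\le1/2$ with probability at least $1-4\delta$. Let $\Pi$ project onto the support of $\sigma$. On this event, (5) gives $\operatorname{tr}[\Pi(\varphi_{c,\sigma}-\varphi_c)]\ge1/2$, and so
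$$\|\varphi_{c,\sigma}-\varphi_c\|_2\ge\frac1{2\sqrt r}.$$
Apply to $B_1,\dots,B_k$ the certification test for $\varphi_c$ with $u=1/(2\sqrt r)$, and let $q$ be the overall probability of acceptance. Conditioning on $c$ shows that $q\ge\frac23-\frac\delta2$. Conditioning on $(c,\sigma)$ shows that $q\le\frac13+4\delta+\frac\delta2$. Hence $\delta\ge1/15$, a contradiction.

**Case 2:** $r=1$. Let $q$ be the overall expectation of the swap of $A_0$ and $B_1$. Given $(c,\sigma)$, the system $A_0$ is in the pure state $\sigma$, and the state of $B_1$ is within $2\Delta_{c,\sigma}$ of $\sigma$ in trace norm. Thus $q\ge1-\delta$. Conditioning on $c$ alone and using (5),
$$q\le\mathbb E\operatorname{tr}\varphi_c^2+\delta\le\mathbb E\,s_1(\varphi_c)+\delta\le\tfrac14+\tfrac32\delta .$$
Hence $\delta\ge3/10$, again a contradiction. $\square$

### 4.7 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* For the first claim, we have $\nu\tau=\delta^3/864$, so the bound in Lemma 5 is at most $864\delta^2/125^2\le\delta^2/18$. Put $\varphi_c=\alpha_1(c)$, choosing it arbitrarily for records of probability zero in the ideal process. By the inequalities of Pinsker and Jensen, the ideal process satisfies
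$$\mathbb E_c\big\|\alpha_{k+1}(c)-\varphi_c^{\otimes(k+1)}\big\|_1\le\delta/3 .$$

Step 3 does not depolarize $A_0$, which changes the state by at most $2\nu=\delta/3$. By Lemma 6, passing to the real process changes the joint state of $(c,A_0,B_1,\dots,B_k)$ by at most $2\sqrt\tau$. It also changes the law of $c$, and hence the comparison state
$$\sum_c\mathbb P(c)\,|c\rangle\langle c|\otimes\varphi_c^{\otimes(k+1)},$$
by at most $2\sqrt\tau$. The total error is at most $\delta/3+\delta/3+4\sqrt\tau=\delta$.

For the second claim, use the measurement of Lemma 7, set $c=\varphi_c=\hat\sigma$, and prepare $B_1,\dots,B_k$ in the state $\hat\sigma^{\otimes k}$.

The third claim is trivial for $d<8$. Otherwise, apply Lemma 9 with
$$r=\max\big\{1,\ \min\{\lfloor k/(4\kappa_1)\rfloor,\lfloor d/8\rfloor\}\big\}.\qquad\square$$

*Proof of Theorem 3.* For the first claim, take the smaller of the extractors provided by Theorem 2 with error $\delta'=\eta\delta/3$, and run the base learner on its output. Compare this experiment with one in which $c$ has the same law but the $k+1$ systems are exactly in the state $\varphi_c^{\otimes(k+1)}$. The two joint states of $(c,p,A_0)$ differ by at most $\delta'$ in trace norm, and so do the two laws of $(c,p)$.

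In the comparison experiment, $A_0$ has conditional state $\varphi_c$, and $\ell(p,\varphi_c)>\varepsilon$ has probability at most $\delta_0$. In the actual experiment, therefore,
$$\mathbb P\{\ell(p,\varphi_c)>\varepsilon\}\le\delta_0+\delta'/2,\qquad\mathbb E\|\rho^{A_0}_{c,p}-\varphi_c\|_1\le2\delta' .$$
By Assumption 1 and Markov's inequality, the loss exceeds $\varepsilon+\eta$ with probability at most $\delta_0+\delta'/2+2\delta'/\eta\le\delta_0+\delta$.

For the second claim, let
$$r=\min\big\{\lfloor\sqrt k/(1600\kappa_2)\rfloor,\ \lfloor d/8\rfloor\big\},\qquad \ell(p,\sigma)=|p-s_r(\sigma)| .$$
This loss satisfies Assumption 1. By Markov's inequality, $p=\sum_{j\le r}\hat\lambda_j$ is a $(k,\frac1{16},\frac1{100})$-base learner.

Suppose that an $(n,\frac14,\frac13)$-learner has $n\le rd/8$. On every input $\sigma^{\otimes N}$ with $\sigma$ of rank at most $r$, it must output $p\ge3/4$ with probability at least $2/3$. By linearity it does the same on $\rho^{[r]}$. On that input, Lemma 8 shows that any such prediction has loss at least $1/2$. This contradiction gives $n>rd/8$. $\square$

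## 5 Concluding remarks

We determined, up to a factor $O(\sqrt{\log d})$, how many systems are needed to extract $k$ conditionally independent copies from an arbitrary source. For all learners at once, the i.i.d. assumption can be removed at a multiplicative cost of $O(d\sqrt{\log d})$, and a cost linear in $d$ is unavoidable.

Some questions remain. A learner designed for one task need not extract independent copies, and its worst-case cost lies between $d\min\{\sqrt k,d\}$ and $\tilde O(d\min\{k,d\})$. We have not optimized the dependence on the error. Finally, our bounds count systems only, and we give no polynomial bound on the number $T$ of weak measurements.

## Appendix

### I Proof of Lemma 1

The derivative of the matrix logarithm at $\alpha$ is
$$\mathcal D_\alpha(X)=\int_0^\infty(\alpha+s)^{-1}X(\alpha+s)^{-1}\,ds .$$
For Hermitian $X$ it satisfies $\operatorname{tr}[X\mathcal D_\alpha(X)]=\|X\|_\alpha^2$ and $\operatorname{tr}[\alpha\mathcal D_\alpha(X)]=\operatorname{tr}X$.

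In a traceless Hermitian direction $X$, the first two derivatives of $S$ at $\alpha$ are therefore $-\operatorname{tr}(X\ln\alpha)$ and $-\|X\|_\alpha^2$. The third derivative is bounded on the compact convex set of states that are at least $uI$. Taylor's theorem gives the first claim.

By operator concavity of the logarithm, $\ln\omega-\ln\alpha\le\mathcal D_\alpha(\omega-\alpha)$. Taking the trace against $\omega=\alpha+(\omega-\alpha)$ gives the second claim.

If $0\le Y\le Y'$, then $\operatorname{tr}(X^\dagger YXY)\le\operatorname{tr}(X^\dagger Y'XY')$. Apply this with $Y=(\alpha+s)^{-1}$ and $Y'=(b\beta+s)^{-1}$, integrate, and rescale $s$ by $b$. This gives the third claim. $\square$

### II Proof of Lemma 7

Pair each $A_j$ with a system $E_j$ of dimension $d$. The canonical purification $\Psi$ of $\rho$, obtained by vectorizing $\sqrt\rho$, lies in the symmetric subspace of the $N$ pairs. Let $\Pi_n$ project onto the symmetric subspace of the $n$ training pairs. Its rank is $g_n=\binom{n+d^2-1}{n}$, and $\Pi_n=g_n\int\psi^{\otimes n}d\psi$, where $d\psi$ is the Haar measure on pure states of one pair.

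Suppose first that we could measure the training pairs with $\{g_n\psi^{\otimes n}d\psi\}$. The conditional state $\omega_\psi$ of $A_0E_0$ would satisfy
$$\mathbb E\operatorname{tr}(\psi\,\omega_\psi)=g_n\int\operatorname{tr}(\Psi\psi^{\otimes N})\,d\psi=\frac{g_n}{g_{n+1}}=\frac{n+1}{n+d^2}.$$
The Fuchs–van de Graaf and Jensen inequalities then give $\mathbb E\|\omega_\psi-\psi\|_1\le2d/\sqrt n$. Now keep only $\hat\sigma=\operatorname{tr}_E\psi$ and discard $E_0$. By convexity and monotonicity of the trace norm, $\mathbb E\|\rho^{A_0}_{\hat\sigma}-\hat\sigma\|_1\le2d/\sqrt n$.

It remains to implement this coarser measurement on $A_1,\dots,A_n$ alone. Let $d\hat\sigma$ be the image of $d\psi$ under the partial trace. The measurement has elements $G(\hat\sigma)\,d\hat\sigma$, where $G(\hat\sigma)$ is $g_n$ times the average of $\psi^{\otimes n}$ over all purifications $\psi$ of $\hat\sigma$.

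The operator $G=G(\hat\sigma)$ commutes with $I\otimes U^{\otimes n}$ for every unitary $U$ on $E$. By Schur–Weyl duality, $G=\sum_\pi Y_\pi\otimes\pi$, where $\pi$ ranges over the permutations of $E_1,\dots,E_n$. We also have
$$G=\Pi_nG\Pi_n,\qquad (I\otimes\pi)\Pi_n=(\pi^{-1}\otimes I)\Pi_n .$$
Hence $G=\Pi_n(M\otimes I)\Pi_n$ for some operator $M$ on $A_1,\dots,A_n$. Averaging $M$ over conjugation by permutations preserves this identity and makes $M\otimes I$ commute with $\Pi_n$. Thus $G=(M\otimes I)\Pi_n$.

Tracing out $E_1,\dots,E_n$ gives $M\Omega=g_n\hat\sigma^{\otimes n}$, where
$$\Omega=\operatorname{tr}_{E_1\cdots E_n}\Pi_n=g_n\int\hat\sigma^{\otimes n}d\hat\sigma .$$
The operator $\Omega$ is positive definite, since $\hat\sigma$ has full rank almost surely. It is a linear combination of permutations, so it commutes with $\hat\sigma^{\otimes n}$. Therefore the operators $M(\hat\sigma)=g_n\hat\sigma^{\otimes n}\Omega^{-1}$ are positive semidefinite and integrate to $I$.

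Finally, $\Pi_n\Psi=\Psi$ implies $G\Psi=(M\otimes I)\Psi$. So the measurement $\{M(\hat\sigma)\,d\hat\sigma\}$ on $A_1,\dots,A_n$ produces the same joint state of $\hat\sigma$ and $A_0$. $\square$
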